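# Jumping Fluid Models and Delay Stability of Max-Weight-α Dynamics: A Threshold at α = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Max-Weight-$\alpha$ policy weighs each queue by its length raised to a common power $\alpha>0$, and selects a service vector of largest total weight. We consider single-hop networks under this policy, with independent, possibly heavy-tailed arrivals whose nominal rates and tail exponents are positive. For $\alpha=1$, Sharifnassab and Tsitsiklis proved that a queue is robustly delay stable exactly when it stays empty along a certain family of jumping fluid trajectories. They asked whether this extends to other values of $\alpha$.

We show that the equivalence holds for all such networks if and only if $\alpha\le1$. In this range, the criterion also decides the robust boundedness of every positive moment of the queue length. For every $\alpha>1$, a four-queue network with rates inside its capacity region meets the criterion at a queue whose expected length is unbounded.

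## 1. Introduction

A queue with light-tailed input can have unbounded expected length when it shares resources with queues whose input is heavy-tailed. For the Max-Weight policy, Sharifnassab and Tsitsiklis [1, Theorem 5.1] determined when this happens, in a formulation that is robust to small changes of the arrival rates. They add upward jumps to the fluid model, and charge each jump the tail exponent of the queue where it occurs. A queue is robustly delay stable exactly when no trajectory with slightly perturbed rates and total charge at most one can make it positive.

Their proof uses the nonexpansiveness of the Max-Weight fluid model and a fluctuation bound from [2]. Both were established for weights that are linear in the queue lengths. The first open problem in [1, Section 10] asks whether the result extends to other policies, in particular to Max-Weight-$\alpha$ (MW-$\alpha$).

### 1.1. Our contributions

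We answer the question for MW-$\alpha$ with a common exponent. We consider single-hop networks with independent arrivals, positive nominal rates, and positive tail exponents.

(a) For $0<\alpha\le1$, the jumping fluid condition is necessary and sufficient for robust delay stability. With the budget $1$ replaced by $p$, it characterizes robust boundedness of the $p$th moment, for every $p>0$ (Theorem 5.1). The network need not be stable.

(b) For every $\alpha>1$, the condition is not sufficient, even for i.i.d. arrivals with rates inside the capacity region (Theorem 4.1).

The main step toward (a) is a deterministic tracking result (Proposition 6.2). Small changes of the arrival rates can steer a fluid trajectory so that its *weights* end up close to those of the actual network, however long the queues are. We also prove that the fluid model has unique solutions for $\alpha\le1$, although for $\alpha<1$ the weight function is not Lipschitz at zero.

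### 1.2. Related works

The closest work is [1], which contains the case $\alpha=p=1$ of Theorem 5.1 and, in that case, also permits zero nominal rates. We take from it the robust formulation, the jumping fluid model, and three proof ideas: jump thresholds that grow into the past, rate perturbations that oppose the current error, and the episode construction of Section 7.

Markakis, Modiano, and Tsitsiklis [3, 4] studied the propagation of delay instability under Max-Weight. For MW-$\alpha$ with queue-dependent exponents $\alpha_j$, it is shown in [3] that finite arrival moments of orders $1+\alpha_j$ give finite stationary queue moments of orders $\alpha_j$ in a stable network. Jagannathan et al. [5] obtained tail asymptotics under these policies for two queues sharing a server. Fluid models for MW-$\alpha$ appear in [6, 7], and a budget on multiple large jumps appears in [8] for networks with fixed service rates.

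We also use standard devices from optimization: Bregman divergences along gradient flows [9], the Bregman proximal step [10], Huber's truncation of a loss function [11], and o-minimality [12, 13].

### 1.3. Outline

Sections 2 and 3 describe the stochastic and fluid models. Section 4 gives the counterexample, and Section 5 states the main result. Its two directions are proved in Sections 6 and 7, with the proofs of the lemmas in Appendices A–C. Section 8 lists some remaining questions.

### 1.4. Notation

We write $\|\cdot\|$ for the maximum norm, $v_J$ for the restriction of a vector to an index set $J$, and $v\succ0$ when all components are positive. The letters $C,c$ denote positive constants that may change from line to line.

The weight function $f(u)=u^\alpha$ acts on vectors componentwise. For $\alpha\le1$ and $u,v\ge0$, not both zero,

$$\alpha|u-v|\max\{u,v\}^{\alpha-1}\le|f(u)-f(v)|\le|u-v|\max\{u,v\}^{\alpha-1}\le|u-v|^\alpha.\tag{1.1}$$

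## 2. The model

### 2.1. Network model and the MW-α policy

There are $\ell$ queues and a finite set $\mathcal M\subset\mathbb R_+^\ell$ of service vectors, closed under setting components to zero. The capacity region is $\operatorname{conv}\mathcal M$. Starting from $Q(0)=0$,

$$Q(t+1)=[Q(t)-\mu(t)]^++A(t),\qquad \mu(t)\in\operatorname*{argmax}_{\nu\in\mathcal M}\nu^Tf(Q(t)).$$

Ties are broken by any rule that does not look at the arrivals $A(t),A(t+1),\ldots$.

Let $\Phi(y)=\max_{\nu\in\mathcal M}\nu^Ty$. Its subdifferential $\partial\Phi(y)$ is the convex hull of the maximizers. The *actual service* $\mu^a(t)=\min\{\mu(t),Q(t)\}$ differs from $\mu(t)$ only at queues of bounded length, so

$$\mu^a(t)\in\operatorname{conv}\mathcal M,\qquad \mu^a(t)^Tf(Q(t))\ge\Phi(f(Q(t)))-C.\tag{2.1}$$

We fix a nominal rate vector $\lambda^*\succ0$ and put $L=1+\|\lambda^*\|+\max_{\nu\in\mathcal M}\|\nu\|$.

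### 2.2. Tail exponents and robust delay stability

The *tail exponent* of $A_j(\cdot)$ is the supremum of the numbers $g$ for which a single random variable with a finite moment of order $1+g$ stochastically dominates every $A_j(t)$.

**Definition 2.1.** Let $\gamma\in(0,\infty]^\ell$ and $p>0$. The class $\mathcal A_\delta(\gamma;\lambda^*)$ consists of the nonnegative arrival processes such that all $A_j(t)$ are independent, $A_j(\cdot)$ has tail exponent $\gamma_j$, and $\|\mathbb EA(t)-\lambda^*\|\le\delta$ for all $t$. Queue $m$ is *$p$-RDS* if, for some $\delta>0$, every process in this class gives $\sup_t\mathbb E[Q_m(t)^p]<\infty$.

The case $p=1$ is the robust delay stability (RDS) of [1]. The choice of norm does not affect the definition.

## 3. Jumping fluid models

### 3.1. The fluid model

A *fluid trajectory* with rate $\lambda\in\mathbb R^\ell_+$ is a nonnegative Lipschitz function satisfying

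$$\dot q\in\lambda-\partial\Phi(f(q))\quad\text{almost everywhere (a.e.).}\tag{3.1}$$

We also need the dynamics of a subset of the queues when the weights of the others are frozen.

**Definition 3.1.** A *reduced potential* with rate $\lambda$, on $S\subset\{1,\ldots,\ell\}$, is a function

$$G(y)=\max_{\nu\in\mathcal M'}\{(\nu_S-\lambda_S)^Ty+b_\nu\},\qquad y\in\mathbb R^S,$$

with $\emptyset\ne\mathcal M'\subset\mathcal M$ and $b_\nu\in\mathbb R$, that is nonincreasing in each $y_j$ on $\{y_j\le0\}$. A *$G$-trajectory* is a nonnegative Lipschitz function with $-\dot q\in\partial G(f(q))$ a.e.

Fluid trajectories correspond to $G(y)=\Phi(y)-\lambda^Ty$. This is a reduced potential because $\Phi$ does not depend on $y_j$ when $y_j\le0$.

**Lemma 3.2.** *Let $0<\alpha\le1$ and let $G$ be a reduced potential.*

*(a) Exactly one $G$-trajectory on $[0,\infty)$ starts from each point of $\mathbb R_+^S$.*

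*(b) Let $q$ be a $G$-trajectory on $[0,s]$. If $x$ is nonnegative and Lipschitz, $x(0)=q(0)$, and $(f(x)-f(q))^T(\dot x-\dot q)\le0$ a.e., then $x=q$.*

*(c) Suppose the rate is $\lambda^*$. Along a $G$-trajectory, $G(f(q))$ is nonincreasing, and is constant only if $q$ is. Moreover, if $\|q\|\le\rho_0$ on $[t,t+1/8]$, then $q$ is constant after time $t+1/8$. Here $\rho_0>0$ depends only on $\mathcal M,\lambda^*,\alpha$.*

The proof is in Appendix A.

### 3.2. Trajectories with jumps

**Definition 3.3.** Let $n\in\mathbb Z_+^\ell$. An *$\epsilon$-JF$(n)$ trajectory* is a nonnegative right-continuous function $q$, zero at negative times, whose $j$th component has $n_j$ discontinuities, all upward. Between jumps it is Lipschitz and, for $t\ge0$, satisfies (3.1) with a rate $\lambda(t)$. The rate is nonnegative, piecewise constant with finitely many pieces, and within $\epsilon$ of $\lambda^*$.

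The condition *RJF$(\gamma,p)$* holds for queue $m$ if, for some $\epsilon>0$, every $\epsilon$-JF$(n)$ trajectory with $\gamma^Tn\le p$ has $q_m\equiv0$. We use the convention $\infty\cdot0=0$.

For $\alpha=p=1$ this is the condition of [1], since by uniqueness the two definitions describe the same trajectories. For $c>0$, the scaling $q(t)\mapsto q(ct)/c$ preserves the class of $\epsilon$-JF$(n)$ trajectories.

## 4. A counterexample for every α > 1

When $\alpha>1$, a bounded difference between two long queues produces a large difference between their weights. The fluid model does not see this difference, but a short queue may have to overcome it to be served.

Consider four queues with $\lambda^*=(2,2,\tfrac12,1)$. Let $\mathcal M$ consist of the sums $v+u$, where

$$v\in\{(2,0,0,0),(0,2,0,0),(1,1,1,0)\},\qquad u\in\{(4,4,0,0),(0,0,0,4)\},$$

together with the vectors obtained from them by setting components to zero. Since $(3,3,1,2)\in\operatorname{conv}\mathcal M$, the vector $\lambda^*$ is interior to the capacity region. A maximizing service vector is obtained by optimizing $v$ and $u$ separately, and possibly withholding service from empty queues.

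**Theorem 4.1.** *Let $\alpha>1$ and $\gamma=(\infty,\infty,\infty,\gamma_4)$, with $0<\gamma_4<1-1/\alpha$. In this network, RJF$(\gamma,1)$ holds for queue 3. Nevertheless, some i.i.d. process in $\mathcal A_0(\gamma;\lambda^*)$ gives $\sup_t\mathbb EQ_3(t)=\infty$.*

*Proof.* Take $\epsilon=1/8$. Only queue 4 may jump, so $V=|q_1-q_2|+q_3$ is Lipschitz and starts at zero.

If $q_1>q_2$, then either $v=(2,0,0,0)$, or $v=(1,1,1,0)$ and $q_3>0$. Every maximizer therefore has $\mu_1-\mu_2+\mu_3\ge1$, and $\dot V\le-\frac12+3\epsilon$. The case $q_2>q_1$ is symmetric. If $q_1=q_2$ and $q_3>0$, then $\mu_3=1$, and the derivative of $|q_1-q_2|$ vanishes at almost all such times. Thus $\dot V<0$ a.e. on $\{V>0\}$, which forces $V\equiv0$.

For the stochastic system, let $A_1(t)$ be uniform on $[1,3]$, let $A_2(t)=2$ and $A_3(t)=\frac12$, and let $A_4(t)$ be Pareto with mean 1 and tail exponent $\gamma_4$. For large $T$, the event

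$$\mathcal E=\{A_4(t)>40T\text{ for some }t<T\}$$

has probability at least $cT^{-\gamma_4}$. On $\mathcal E$, throughout $[T,3T]$ we have $Q_4\ge28T>Q_1+Q_2$, so $u=(0,0,0,4)$. The sum $Q_1+Q_2$ then grows by at least one per slot. Hence $\max\{Q_1,Q_2\}\ge T/2$ on $[2T,3T]$.

Put $k=\lfloor((T/2)^{\alpha-1}/4)^{1/\alpha}\rfloor\le T$. Call a slot $t\in[2T,2T+k)$ *close* if $|Q_1(t)-Q_2(t)|<1/4$, and let $N$ count the close slots. Conditioning on everything determined before $A_1(t-1)$ shows that $\mathbb E[N\mid\mathcal E]\le k/4$. On $\mathcal E$, in the remaining slots of this interval,

$$|Q_1^\alpha-Q_2^\alpha|\ge|Q_1-Q_2|\max\{Q_1,Q_2\}^{\alpha-1}\ge k^\alpha,$$

so queue 3 is not served unless $Q_3\ge k$.

If $Q_3<k$ in all $k$ slots, then $Q_3(2T+k)\ge k/2-N$. Otherwise $Q_3(2T+k)\ge k/2$, since $Q_3$ falls by at most $\frac12$ per slot. Therefore

$$\mathbb EQ_3(2T+k)\ge\mathbb P(\mathcal E)\,k/4\ge cT^{1-1/\alpha-\gamma_4}\to\infty.\qquad\square$$

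## 5. Main result

**Theorem 5.1.** *Consider a network as in Section 2 under MW-$\alpha$, with $0<\alpha\le1$. Let $\lambda^*\succ0$, $\gamma\in(0,\infty]^\ell$, and $p>0$. Queue $m$ is $p$-RDS if and only if RJF$(\gamma,p)$ holds for queue $m$.*

By Theorem 4.1, the range of $\alpha$ cannot be enlarged.

### 5.1. Some intuition

As in [1], a collection of $n_j$ arrivals of size about $M$ at each queue $j$, within about $M$ slots, has probability roughly $M^{-\gamma^Tn}$. This explains the budget $p$. The difficulty is that other queues may be far longer than $M$, so an error that is small relative to the whole state says nothing about $Q_m$.

For $\alpha<1$, longer queues have more slowly changing weights. Over a short period they only add constants to the weights of the service vectors. We can therefore correct errors one time scale after another, setting aside the longest queue once its weight can no longer change appreciably.

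### 5.2. Remarks

*The critical moment.* Let $p_\epsilon$ be the least value of $\gamma^Tn$ over the $\epsilon$-JF$(n)$ trajectories with $q_m\not\equiv0$, or $\infty$ if there are none. The theorem says that queue $m$ is $p$-RDS exactly when $p<\lim_{\epsilon\downarrow0}p_\epsilon$.

*Positive rates.* We use $\lambda^*\succ0$ to perturb every rate in both directions. We make no claim about zero nominal rates.

### 5.3. An example in which α matters

We vary a three-queue network of [3]. Let $\mathcal M$ be generated by $(1,1,0)$ and $(0,0,2)$. Assume that $\gamma_1\le1<\gamma_2,\gamma_3$ and that $\max\{\lambda_1^*,\lambda_2^*\}+\lambda_3^*/2<1$. Put $k=2^{1/\alpha}$. For $\alpha\le1$, queue 2 is RDS if and only if

$$\lambda_2^*<\phi(\lambda^*),\qquad\text{where }\ \phi(\lambda)=\frac{\lambda_1+k(2-\lambda_3)}{1+2k}.$$

Indeed, only queue 1 may jump. While $q_2=0$, the difference $q_1-kq_3$ is driven toward zero from either side. Staying on the ray $q_1=kq_3>0$ requires using $(1,1,0)$ or $(1,0,0)$ for a fraction $\phi(\lambda)$ of the time.

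If $\lambda_2<\phi(\lambda)$, moving to this ray and then along it to the origin solves (3.1) with $q_2\equiv0$. By uniqueness, the set $\{q_2=0,\ q_1\ge kq_3\}$ is invariant, and it is closed under the allowed jumps. If $\lambda_2>\phi(\lambda)$, a single jump leads to the ray, where $q_2$ cannot remain zero. The case $\lambda_2^*=\phi(\lambda^*)$ reduces to this one by a small perturbation. Theorem 5.1 now gives the claim.

As $\alpha\downarrow0$, the threshold increases to the capacity bound $1-\lambda_3^*/2$.

## 6. Proof of the "if" direction of Theorem 5.1 (RJF ⟹ RDS)

Fix $\epsilon\in(0,\frac12]$ such that $2\epsilon\le\min_j\lambda_j^*$ and every $2\epsilon$-JF$(n)$ trajectory with $\gamma^Tn\le p$ has $q_m\equiv0$. The lemmas of this section are proved in Appendix B.

### 6.1. Outline of the proof

Given a time $T$ and a level $M$, we mark the unusually large arrivals before $T$. With high probability they fit the budget, and the other arrivals fluctuate little on average. We then construct a jumping fluid trajectory $x$ that copies the marked arrivals and, in between, adjusts its rates to move toward $Q$.

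Sections 6.2–6.4 show that the weights of $x$ and $Q$ end up within $CM^\alpha$ of each other. Since $x_m\equiv0$, this gives $Q_m(T)\le CM$. Sections 6.5–6.7 supply the probability estimates and the construction.

### 6.2. Tracking a perturbed path

**Definition 6.1.** Let $\eta>0$. An *$\eta$-path* with integrable *defect* $z\ge0$ is an absolutely continuous function $q$, with values in $\mathbb R_+^\ell$, such that for a.e. $t$ some $\mu\in\operatorname{conv}\mathcal M$ satisfies

$$\|\dot q-\lambda^*+\mu\|\le z,\qquad\text{and}\qquad\mu^Tf(q)\ge\Phi(f(q))-\eta\ \text{ if }z\le1.$$

Let $x$ be an $L$-Lipschitz function with values in $\mathbb R_+^\ell$. Denote the errors in length and in weight by

$$e=x-q,\qquad w=f(x)-f(q).$$

For $J\subset\{1,\ldots,\ell\}$, we call $(q,x)$ a *$(J,\eta)$-pair* if $q$ is an $\eta$-path and

$$w_J^T\dot e_J\le-\epsilon\|w_J\|+\eta\quad\text{a.e. on }\{z\le\epsilon\}.\tag{6.1}$$

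We use four elementary facts.

- **(F1)** We have $\|\dot q\|\le L+z$ and $\|\dot e\|\le2L+z$.
- **(F2)** Replacing $q,x,z$ by $q(ct)/c,\ x(ct)/c,\ z(ct)$ gives a $(J,\eta/c^\alpha)$-pair.
- **(F3)** If $j\in J$ and $|w_j|\le a$ throughout, then $(q,x)$ is a $(J\setminus\{j\},\eta+3La)$-pair.
- **(F4)** The times $t\in[0,s]$ at which $\int_{t-u}^tz>\delta u$ for some $u\in(0,t]$ have measure at most $\delta^{-1}\int_0^sz$. This is the one-sided maximal inequality.

**Proposition 6.2.** *Let $0<\alpha\le1$. For each $J$ there are $\delta\in(0,1)$ and $K\ge1$, depending only on $\mathcal M,\lambda^*,\alpha,\epsilon$, with the following property. Let $(q,x)$ be a $(J,\eta)$-pair on $[0,s]$, put $h=\eta^{1/\alpha}$, and suppose that:*

- **(T1)** *$\int_{s-r}^sz\le\delta(r+h)$ for all $r\in[0,s]$;*
- **(T2)** *each $j\in J$ satisfies $|e_j(0)|\le\delta s$ or $|w_j(0)|\le\eta$;*
- **(T3)** *$q_i\ge s/\delta$ on $[0,s]$ for each $i\notin J$.*

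*Then $\|w_J(s)\|\le K\eta$.*

We only need $J=\{1,\ldots,\ell\}$, for which (T3) is vacuous. Smaller sets serve the induction. When (T1)–(T3) are applied to a subinterval, they refer to its endpoints and its length.

*Proof for $\alpha=1$.* Here $w=e$. Let $V$ be the Euclidean norm of $e_J$. By (6.1) and (F1), $\dot V\le-c+Cz$ whenever $\|e_J\|>2\eta/\epsilon$. Let $s-r$ be the last time at which $\|e_J\|\le2\eta/\epsilon$, or zero if there is none. By (T1) and (T2),

$$V(s)\le C(\eta+\delta r)-cr+C\delta(r+\eta),$$

which is at most $K\eta$ for small $\delta$. $\square$

In Sections 6.3 and 6.4 we assume $\alpha<1$. Short horizons need no argument: if (T1) and (T2) hold with $\delta\le1$, then (1.1) and (F1) give

$$s\le Rh\quad\Longrightarrow\quad\|w_J(s)\|\le C_R\,\eta.\tag{6.2}$$

### 6.3. Limits of perturbed paths

The first lemma makes precise the freezing of large weights.

**Lemma 6.3.** *Let $q^n$ be $\eta_n$-paths, defined on $[0,1]$ or on intervals $[0,s_n]$ with $s_n\to\infty$. Suppose that $\eta_n\to0$, that the defects tend to zero locally in $L^1$, and that $q^n(0)$ converges in $[0,\infty]^\ell$. Let $S$ be the set of coordinates with finite limits. Along a subsequence, $q_S^n$ converges locally uniformly to a $G$-trajectory, for some reduced potential $G$ with rate $\lambda^*$.*

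The second says that, over a long period, short queues are nearly at rest most of the time. This lets us deal with the singularity of $f'$ at zero.

**Lemma 6.4.** *Let $q^n$ be $\eta_n$-paths on $[0,r_n]$, with $r_n\to\infty$, $\eta_n\to0$, and $\int z_n=o(r_n)$. Fix $R,\zeta>0$. The times $t\in[0,r_n-1]$ at which some $j$ satisfies*

$$q_j^n(t)\le R,\qquad\max_{0\le u\le1}|q_j^n(t+u)-q_j^n(t)|\ge\zeta\tag{6.3}$$

*have measure $o(r_n)$.*

### 6.4. Induction on the set of queues

Proposition 6.2 is trivial for $J=\emptyset$. Fix $J\ne\emptyset$, and assume that it holds for all proper subsets of $J$, with common constants $\delta',K'$. We first treat the case in which some queue in $J$ is long relative to the horizon.

**Lemma 6.5.** *There are $\theta\in(0,\delta')$ and $\kappa>0$ with the following property. Let a $(J,\eta)$-pair on $[0,r]$ have $q_i\ge r/\kappa$ for all $i\notin J$, and put $\rho=\|q_J(0)\|$. If*

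$$\rho\ge r/\kappa,\qquad\|e_J(0)\|\le\theta r,\qquad\int_0^rz\le\kappa r,\qquad\eta\le\kappa r\rho^{\alpha-1},$$

*then $\|e_J(r)\|\le\theta r/2$.*

Iterating this contraction, and then setting the longest queue aside, gives the next lemma.

**Lemma 6.6.** *Proposition 6.2 holds for $J$, with some constants $\delta_1,K_1$, under the additional assumption $\|q_J(0)\|\ge s/\delta_1$.*

It remains to contract the error when no queue in $J$ is long.

**Lemma 6.7.** *There are $\theta_1\in(0,\delta_1]$ and $\kappa_1>0$ with the following property. Let a $(J,\eta)$-pair on $[0,r]$ have $q_i\ge r/\kappa_1$ for all $i\notin J$. If*

$$\|q_J(0)\|\le2r/\delta_1,\qquad\|e_J(0)\|\le\theta_1r,\qquad\int_0^rz\le\kappa_1r,\qquad\eta\le\kappa_1r^\alpha,$$

*then $\|e_J(t)\|\le\theta_1r/2$ for some $t\in[r/2,r]$.*

*Completion of the proof of Proposition 6.2.* Take $R$ large and $\delta\le\delta_1$ small. Call $r\in(0,s]$ *terminal* if $r\le Rh$ or $\|q_J(s-r)\|\ge r/\delta_1$. By (6.2) and Lemma 6.6, it suffices to find a terminal $r$ such that (T2) holds on $[s-r,s]$ with constant $\delta_1$.

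If $s$ is terminal, take $r=s$. Otherwise $\|q_J(0)\|<s/\delta_1$ and $\eta<(s/R)^\alpha$. By (T2) and (1.1),

$$\|e_J(0)\|\le\max\{\delta,CR^{-\alpha}\}\,s\le\theta_1s/2.$$

Suppose that $r$ is not terminal and that $\|e_J(s-r)\|\le\theta_1r/2$. The defect on $[s-r,s-r/2]$ has integral at most $2\delta r$, and $\eta\le(r/R)^\alpha$. Lemma 6.7 therefore applies to this interval. It yields $r'\in[r/2,3r/4]$ with

$$\|e_J(s-r')\|\le\theta_1r/4\le\theta_1r'/2.$$

Since $h>0$, finitely many repetitions lead to a terminal value with the required property. $\square$

### 6.5. Marking the large arrivals

We return to $0<\alpha\le1$. Let $\delta,K$ be the constants of Proposition 6.2 for $J=\{1,\ldots,\ell\}$, and fix a process in $\mathcal A_{\delta/8}(\gamma;\lambda^*)$. Constants may now depend on $p$ and on this process, but not on $M$ or $T$.

The *cost* of a sequence $I_1,\ldots,I_k$ of nonempty sets of queues is $\sum_i\sum_{j\in I_i}\gamma_j$. A sequence of cost at most $p$ has length at most $N=\lfloor p/\min_j\gamma_j\rfloor$. Call a sequence *critical* if its cost first exceeds $p$ at its last term.

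There are finitely many critical sequences. We can therefore choose $p'>p$ and finite $\gamma_j'\in(0,\gamma_j)$ such that each of them costs at least $p'$ when $\gamma$ is replaced by $\gamma'$. Choose $\beta\in(0,1)$ with $(1+\gamma_j')/\beta<1+\gamma_j$ for all $j$. Markov's inequality gives

$$\mathbb P(A_j(u)>y^\beta)\le Cy^{-1-\gamma_j'},\qquad y\ge1.\tag{6.4}$$

Put $H(r)=(M+r)^\beta$. A slot $u<\tau$ is *large for $\tau$* if $\|A(u)\|>H(\tau-u)$. Set $\tau_0=T$. Let $\tau_{i+1}$ be the latest slot that is large for $\tau_i$, and stop if there is none. We call $\tau_1,\tau_2,\ldots$ the *marked* slots, and put $I_i=\{j:A_j(\tau_i)>M^\beta\}$.

**Lemma 6.8.** *For $M\ge1$, the sequence $I_1,I_2,\ldots$ has cost greater than $p$ with probability at most $CM^{-p'}$.*

### 6.6. Fluctuations of the remaining arrivals

Given $\tau$, divide the slots before $\tau$ into blocks of length $b$, counting backward. For the $k$th full block, define

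$$z_k=\Big\|\frac1b\sum_{u=\tau-kb}^{\tau-(k-1)b-1}\min\{A(u),H(\tau-u)\}-\lambda^*\Big\|,$$

with the minimum taken componentwise. Let $\mathcal E(\tau)$ be the event that $b\sum_{k\le n}z_k\le\frac34\delta(nb+M)$ whenever $nb\le\tau$.

**Lemma 6.9.** *For a suitable fixed $b$, and all large $M$, we have $\sup_\tau\mathbb P(\mathcal E(\tau)^c)\le CM^{-p'}$.*

### 6.7. Bounding the moments

The event $\{\tau_i=\tau\}$ depends only on slots $u\ge\tau$, so it is independent of $\mathcal E(\tau)$. Hence, outside an event of probability $CM^{-p'}$, the marked sequence costs at most $p$ and every $\mathcal E(\tau_i)$ occurs. Fix such a sample path. We construct $x$ forward in time from $x(0)=0$.

*Between marked slots.* Removing the marked slots leaves at most $N+1$ intervals $[\sigma,\tau]$. Each has $\tau=\tau_i$ for some $i$, and contains no slot that is large for $\tau$. Divide such an interval into blocks backward from $\tau$, allowing the earliest block to be shorter than $b$.

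Let $q$ interpolate $Q$ linearly between block endpoints. On each block, let $\mu$ be the average actual service, and let $z$ be the distance of the average arrival vector from $\lambda^*$. If $z\le1$, then $Q$ moves by a bounded amount within the block. By (2.1) and (1.1), $q$ is a $C$-path with defect $z$. For large $M$ and $0\le r\le\tau-\sigma$,

$$\int_{\tau-r}^\tau z\le\tfrac34\delta(r+M)+b\,(H(r+b)+L)\le\delta(r+M).$$

On a block starting at time $t$, let $x$ be the fluid trajectory with rates $\lambda_j=\lambda_j^*-2\epsilon\operatorname{sign}e_j(t)$. Write $\dot x=\lambda-\nu$, with $\nu\in\partial\Phi(f(x))$. If $z\le\epsilon$, then $w$ varies by a bounded amount within the block, and

$$w^T(\nu-\mu)=f(x)^T(\nu-\mu)+f(q)^T(\mu-\nu)\ge-C.$$

Consequently,

$$w^T\dot e=w^T(\lambda-\lambda^*)-w^T(\nu-\mu)-w^T(\dot q-\lambda^*+\mu)\le-\epsilon\sum_j|w_j|+C.$$

For large $M$, Proposition 6.2 now applies with $\eta=\max\{M^\alpha,\|w(\sigma)\|\}$. It gives

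$$\|w(\tau)\|\le K\max\{M^\alpha,\|w(\sigma)\|\}.\tag{6.5}$$

*At a marked slot $\tau_i$.* Let $x$ run for one time unit with rate $\lambda^*$, and then jump by $A_j(\tau_i)$ at each $j\in I_i$. By concavity of $f$, adding the same nonnegative vector to $x$ and $Q$ does not increase the weight error. All other changes in the slot have size at most $M+L$. Thus $\|w\|$ increases by at most $CM^\alpha$.

Applying this bound and (6.5) at most $N+1$ times each gives $\|w(T)\|\le CM^\alpha$. Continued with rate $\lambda^*$ after time $T$, the function $x$ is a $2\epsilon$-JF$(n)$ trajectory with $\gamma^Tn\le p$. Hence $x_m(T)=0$ and $Q_m(T)\le CM$.

We have shown that $\sup_T\mathbb P(Q_m(T)>CM)\le CM^{-p'}$ for all large $M$. Since $p'>p$, queue $m$ is $p$-RDS. $\square$

## 7. Proof of the reverse direction of Theorem 5.1 (RDS ⟹ RJF)

### 7.1. Outline of the proof

We adapt the construction of [1, Section 8]. In each of a sequence of ever longer episodes, the arrivals have a chance to reproduce a trajectory that violates the condition. Uniqueness of fluid trajectories takes the place of the fluctuation bound used there.

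### 7.2. The arrival process

Suppose that RJF$(\gamma,p)$ fails. Let $\delta>0$, and take $0<\epsilon\le\min\{\delta,\frac12\min_j\lambda_j^*\}$. Some $\epsilon$-JF$(n)$ trajectory $q$ with $\gamma^Tn\le p$ has $q_m>0$ at a positive time that is not a jump time.

After scaling and discarding later jumps, we may assume that $q_m(1)>0$ and that all jumps occur in $[0,1)$. Let $\lambda(\cdot)$ be the rate of $q$. For $i=1,\ldots,N$, where now $N=\sum_jn_j$, let the $i$th jump have time $t_i$, queue $j_i$, and size $a_i$.

Let $W_j=0$ if $\gamma_j=\infty$. Otherwise, let $W_j$ have density $c\,y^{-2-\gamma_j}\log y$ on $[2,\infty)$ and its remaining mass at zero, with $c$ so small that $\mathbb EW_j\le\lambda_j^*/2$. Take independent copies $W_j(t)$.

Divide time into consecutive episodes $[\sigma_k,\sigma_k+T_k)$, with $\sigma_k/T_k\to0$, and set

$$A(\sigma_k+u)=\lambda(u/T_k)+W(\sigma_k+u)-\mathbb EW,\qquad0\le u<T_k.$$

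This process belongs to $\mathcal A_\delta(\gamma;\lambda^*)$.

### 7.3. The queue at the end of an episode

Consider an episode $[\sigma,\sigma+T)$, a number $\zeta>0$, and integers $u_i\in[t_iT,(t_i+\zeta)T)$. Let $\mathcal E(u_1,\ldots,u_N)$ be the event that:

1. the total arrival vector before $\sigma$ has norm at most $\zeta T$;
2. $W_{j_i}(\sigma+u_i)\in[a_iT,(a_i+\zeta)T]$ for every $i$;
3. with these $N$ terms omitted, all partial sums of $W_j(\sigma+u)-\mathbb EW_j$ in the episode have absolute value at most $\zeta T$, for every $j$.

**Lemma 7.1.** *If $\zeta$ and $1/T$ are small enough, then $Q_m(\sigma+T)\ge q_m(1)T/2$ on each such event.*

The proof is in Appendix C. Fix $\zeta$ small enough for the lemma, with $3\zeta<a_i$ for all $i$, and such that the ranges of the $u_i$ lie in the episode and are disjoint for jumps at the same queue.

For large $T$, condition 3 forces every other $W_j(\sigma+u)$ to be smaller than each $a_iT$. The events for different tuples $(u_i)$ are therefore disjoint.

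Conditions 1–3 are independent. By Markov's inequality and the law of large numbers, conditions 1 and 3 hold with probability tending to one along the episodes, uniformly in the tuple. Condition 2 has probability at least $\prod_icT^{-1-\gamma_{j_i}}\log T$. There are at least $(\zeta T/2)^N$ tuples, so

$$\mathbb E[Q_m(\sigma+T)^p]\ge cT^{p-\gamma^Tn}(\log T)^N.$$

This tends to infinity along the episodes, also when $N=0$. Since $\delta$ was arbitrary, queue $m$ is not $p$-RDS. $\square$

## 8. Discussion

### 8.1. Summary

In the setting of Section 2, the jumping fluid criterion is exact for concave power weights and fails for every strictly convex power. The dividing issue is whether bounded fluctuations of long queues have a bounded effect on their weights.

### 8.2. Open problems

(a) What is the correct criterion for $\alpha>1$? By Section 4, it must account for backlogs of order $T^{1-1/\alpha}$ that the fluid model misses.

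(b) Is there a counterpart of Theorem 5.1 for queue-dependent exponents $\alpha_j\le1$? The scaling (F2) is then unavailable.

(c) What happens when some tail exponents are zero? This case is left open both in [1] and here.

## Appendix A. Proof of Lemma 3.2

The real field with exponentiation is o-minimal [12]. By the monotonicity theorem [13], every function $(0,1)\to\mathbb R$ that is first-order definable in this structure, with real parameters, is continuously differentiable and either constant or strictly monotone on some interval $(0,t_0)$.

**A regular local solution.** Extend $f$ to an odd function, and fix $q_0\in\mathbb R_+^S$. For $t>0$, let $y(t)$ be the unique minimizer over $\mathbb R^S$ of

$$tG(y)+\frac\alpha{1+\alpha}\sum_j|y_j|^{1+1/\alpha}-q_0^Ty.$$

Put $q(t)=f^{-1}(y(t))$. The optimality condition is

$$v(t):=\frac{q_0-q(t)}t\in\partial G(y(t)).$$

In particular, $q(t)\to q_0$ as $t\downarrow0$. If $q_j(t)<0$, then $y_j(t)<0$, so $v_j(t)\le0$ and $q_j(t)\ge q_{0,j}\ge0$. This contradiction shows that $q$ is nonnegative.

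All these functions are definable. On some $(0,t_0)$, therefore, $q$ is continuously differentiable and $\partial G(y(t))$ is a fixed polytope $P$. Each coordinate starting at zero is identically zero or strictly increasing, and the other coordinates are positive.

Write $P=\{v:\psi_k(v)\ge0\text{ for all }k\}$, with finitely many affine functions $\psi_k$. The definable function $t\psi_k(v(t))$ is nonnegative and tends to zero with $t$. It is therefore nondecreasing near zero. Its derivative is $\psi_k(-\dot q(t))$, so $-\dot q(t)\in P$ for small $t$. Thus $q$ is a $G$-trajectory on a short interval. We call it the *regular solution* from $q_0$.

**Parts (a) and (b).** Let $F(u)=u^{1+\alpha}/(1+\alpha)$, and consider the Bregman divergence

$$B=\sum_j\big[F(x_j)-F(q_j)-f(q_j)(x_j-q_j)\big].\tag{A.1}$$

It is nonnegative and vanishes only when $x=q$. If $q$ is a regular solution and $x$ is as in (b), then a.e.

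$$\dot B=(f(x)-f(q))^T(\dot x-\dot q)+\sum_{j:\,q_j>0}\big[f(x_j)-f(q_j)-f'(q_j)(x_j-q_j)\big]\dot q_j.$$

The first term is nonpositive. If $q_j(0)=0$, the $j$th summand is nonpositive, because $f$ is concave and $\dot q_j\ge0$. If $q_j(0)>0$, it is at most $C(x_j-q_j)^2\le CB$ for small times. Since $B(t)\to0$ as $t\downarrow0$, Gronwall's inequality gives $x=q$ near zero.

By monotonicity of $\partial G$, any $G$-trajectory from $q_0$ can play the role of $x$. Hence every $G$-trajectory agrees, just after each time, with a regular solution. Applying the local conclusion at the last time up to which $x=q$ proves (b), and with it uniqueness. Local solutions extend to $[0,\infty)$ because their speeds are bounded.

**Part (c).** Let $t_*=\inf\{t:0\in\partial G(f(q(t)))\}$. By uniqueness, $q$ is constant after $t_*$.

As $S$ and $G$ vary, the subdifferentials are convex hulls of subsets of $\{\nu_S-\lambda_S^*:\nu\in\mathcal M\}$, and so form a finite family. Before $t_*$ we therefore have $\|\dot q\|\ge c_0$ a.e., where $c_0>0$ depends only on $\mathcal M$ and $\lambda^*$. On a regular piece before $t_*$ on which $\|q\|\le\rho$, the chain rule gives

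$$\frac d{dt}G(f(q))=-\sum_{j:\,q_j>0}f'(q_j)\dot q_j^2\le-\alpha c_0^2\rho^{\alpha-1}\quad\text{a.e.}$$

A regular piece starts at every time and $G(f(q))$ is continuous, so this rate of decrease holds on any interval before $t_*$ on which $\|q\|\le\rho$. This proves the first assertion.

The function $G\circ f$ varies by at most $\ell L\rho^\alpha$ on $[0,\rho]^S$. Such an interval thus has length at most $\ell L\rho/(\alpha c_0^2)$. Choose $\rho_0$ to make this less than $1/8$. $\square$

## Appendix B. Proofs of the lemmas for the "if" direction

### B.1. Proof of Lemma 6.3

By (F1), a subsequence of $q_S^n$ converges locally uniformly to an $L$-Lipschitz function $q$. Put $y^n=f(q_{S^c}^n(0))$ and

$$G_n(y)=\Phi(y,y^n)-\Phi(0,y^n)-(\lambda_S^*)^Ty=\max_{\nu\in\mathcal M}\{(\nu_S-\lambda_S^*)^Ty+b_\nu^n\}.$$

Here $\max_\nu b_\nu^n=0$. Along a further subsequence, each $b_\nu^n$ converges in $[-\infty,0]$. Then $G_n$ converges locally uniformly to a reduced potential $G$.

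For $i\notin S$, we have $f(q_i^n(t))-f(q_i^n(0))\to0$ locally uniformly, because $\alpha<1$. For fixed $y\in\mathbb R^S$, Definition 6.1 therefore gives, on bounded time intervals,

$$G_n(y)-G_n(f(q_S^n))\ge-(\dot q_S^n)^T(y-f(q_S^n))-Cz_n-o(1).$$

At times with $z_n>1$, this follows from (F1) by enlarging $C$.

The first term on the right is the derivative of $\sum_{j\in S}[F(q_j^n)-y_jq_j^n]$. We may thus integrate over any bounded interval and pass to the limit. It follows that

$$G(y)-G(f(q))\ge-\dot q^T(y-f(q))$$

for a.e. $t$ and all rational $y$. Hence $-\dot q\in\partial G(f(q))$ a.e. $\square$

### B.2. Proof of Lemma 6.4

Let $U_n$ be uniform on $[0,r_n]$, and define

$$X_n(u)=q^n(\min\{U_n+u,r_n\}),\qquad Z_n(u)=\int_{U_n}^{\min\{U_n+u,r_n\}}z_n.$$

Then $\mathbb EZ_n(u)\le ur_n^{-1}\int z_n\to0$. By (F1), the processes $X_n$ are tight in $C(\mathbb R_+,[0,\infty]^\ell)$. Every subsequential limit $X$ is stationary, since a fixed time shift changes the law of $X_n$ by $O(1/r_n)$ in total variation.

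By Skorokhod's representation theorem, we may assume that $(U_n/r_n,X_n,Z_n)\to(U,X,0)$ almost surely, with $U$ uniform on $[0,1]$. In particular, $r_n-U_n\to\infty$. Apply Lemma 6.3 at each sample point. The initially infinite coordinates of $X$ stay infinite, and the others form a $G$-trajectory, where $G$ may depend on the sample point.

By the Poincaré recurrence theorem, $X(0)$ is almost surely a limit point of $X(k)$ as $k\to\infty$. The nonincreasing function $G(f(X_S(\cdot)))$ must then be constant. By Lemma 3.2(c), $X$ is constant.

The paths satisfying (6.3) at time zero, for some $j$, form a closed set that contains no constant path. By the portmanteau theorem, the probability that $X_n$ lies in this set tends to zero. $\square$

### B.3. Proof of Lemma 6.5

Fix a small $\theta<\min\{\delta',\frac12\}$, to be specified at the end. Suppose that the conclusion fails for a sequence of pairs with $\kappa\to0$. Limits refer to this sequence, and constants do not depend on $\theta$.

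We may assume that $q_{j^*}(0)=\rho$ for a fixed $j^*\in J$. By (F2), we may also assume that $r\rho^{\alpha-1}=1$. Then $\rho^{-\alpha}=r/\rho\le\kappa$, so $\rho\to\infty$, $r\to\infty$, and $\eta\to0$.

**Step 1: the weight error is bounded at most times.** Eventually, on $[0,r]$, we have $\|e_J\|\le3Lr$, $q_{j^*}\ge\rho/2$, and $\|q_J\|,\|x_J\|\le2\rho$. By (1.1),

$$|w_{j^*}|\le6L,\qquad|w_j|\ge\frac{\alpha|e_j|}{2r}\quad(j\in J).\tag{B.1}$$

By (F3), $(q,x)$ is a $(J\setminus\{j^*\},19L^2)$-pair. Apply the induction hypothesis on $[0,t]$, for $t\ge\theta r/\delta'$. Conditions (T2) and (T3) hold, and by (F4) condition (T1) fails only for a set of times $t$ of measure $o(r)$. Thus

$$\|w_J(t)\|\le a:=19L^2K'\tag{B.2}$$

for all $t\in[\theta r/\delta',r]$ outside a set of measure $o(r)$.

**Step 2: a truncated divergence.** Let $\chi$ be the projection onto $[-a,a]$, and define

$$d(u,v)=\int_u^v\chi(f(y)-f(u))\,dy,\qquad E(t)=\sum_{j\in J}d(q_j(t),x_j(t)).$$

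We have $d(q_j,x_j)\le|e_j|\min\{a,|w_j|\}$. For a lower bound, keep only the half of the integration interval farther from $q_j$. With (1.1) and (B.1), this gives

$$E(0)\le\ell a\theta r,\qquad\frac{\|e_J\|}2\min\Big\{a,\frac{\alpha\|e_J\|}{4r}\Big\}\le E\le Cr\|w_J\|^2.\tag{B.3}$$

Define $\hat v$ by $f(\hat v)-f(u)=\chi(f(v)-f(u))$. Then

$$\partial_vd=f(\hat v)-f(u),\qquad\partial_ud=-f'(u)(\hat v-u)\quad(u>0).$$

We draw three consequences.

- We have $|\partial_vd|\le a$.
- Since $\hat v$ is bounded when $u$ is, $|d(u,v)-d(u',v)|\le C_R|u-u'|^\alpha$ for $u,u'\le R+1$.
- As $u\to\infty$, we have $\hat v/u\to1$ uniformly in $v$. By the mean value theorem, $\omega(R):=\sup_{u\ge R,\,v\ge0}|\partial_ud+\partial_vd|$ is finite for $R\ge1$ and tends to zero as $R\to\infty$.

Together with (F1), these imply

$$|E(t')-E(t)|\le C\Big(1+t'-t+\int_t^{t'}z\Big),\qquad t\le t'.\tag{B.4}$$

Along a subsequence, $E(rt)/r$ therefore converges uniformly on $[0,1]$ to a $C$-Lipschitz function $g$, with $g(0)\le\ell a\theta$.

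**Step 3: the drift of the divergence.** Fix $0<\zeta<\tau<1$ and $R>2L+1$. Call $t\in[\theta r/\delta',r-1]$ *good* if (B.2) holds, $\int_t^{t+1}z\le\zeta$, and (6.3) holds for no $j$. By Step 1, Fubini's theorem, and Lemma 6.4, the other times in this interval have measure $o(r)$.

Let $t$ be good. On $[t,t+\tau]$, each coordinate of $q$ and $x$ has variation at most $2L\tau$. Hence $w$ varies by $O(\tau^\alpha)$, and $\chi(w_j)=w_j+O(\tau^\alpha)$ for $j\in J$.

If $q_j(t)>R$, use the identity $\frac d{dt}d(q_j,x_j)=\partial_vd\,\dot e_j+(\partial_ud+\partial_vd)\dot q_j$. The increment of $d(q_j,x_j)$ over $[t,t+\tau]$ is then

$$\int_t^{t+\tau}w_j\dot e_j+O\big(\tau^{1+\alpha}+\tau\,\omega(R-2L)\big).$$

If $q_j(t)\le R$, then $q_j$ changes by at most $\zeta$. Changing the two arguments of $d$ one at a time, we find that the increment is

$$w_j(t)\big(x_j(t+\tau)-x_j(t)\big)+O(\tau^{1+\alpha}+C_R\zeta^\alpha)=\int_t^{t+\tau}w_j\dot e_j+O(\tau^{1+\alpha}+C_R\zeta^\alpha).$$

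Sum over $j\in J$ and apply (6.1). The times with $z>\epsilon$ contribute an error of at most $C\zeta$. By (B.3), we obtain

$$\frac{E(t+\tau)-E(t)}\tau\le-c\sqrt{E(t)/r}+\eta+C\big(\tau^\alpha+\omega(R-2L)\big)+C_R\frac{\zeta^\alpha}\tau.\tag{B.5}$$

**Step 4: extinction.** Integrate (B.5) over $[t_0r,t_1r]$, where $\theta/\delta'\le t_0<t_1<1$, and divide by $r$. By (B.4) and the boundedness of $E/r$, the times that are not good contribute $o(1)$. Pass to the limit along the sequence. Then let $\zeta\to0$, $R\to\infty$, and $\tau\to0$, in this order. The result is

$$g(t_1)-g(t_0)\le-c\int_{t_0}^{t_1}\sqrt g.$$

Since $g(\theta/\delta')\le C\theta$, the function $g$ vanishes from time $\theta/\delta'+C\sqrt\theta$ on. Choose $\theta$ so that this time is less than 1. Then $E(r)=o(r)$, and (B.3) gives $\|e_J(r)\|=o(r)$. This contradicts $\|e_J(r)\|>\theta r/2$. $\square$

### B.4. Proof of Lemma 6.6

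Let $\theta,\kappa$ be as in Lemma 6.5. Put $R=\max\{4/\kappa,4/(\alpha\theta)\}$, and take $\delta_1$ small. By (6.2), we may assume $s\ge h$. Let $\rho=\|q_J(0)\|=q_{j^*}(0)$, with $j^*\in J$.

We have $s\le\delta_1\rho$ and $\eta\le(\delta_1\rho)^\alpha$. By (T1), (T2), and (F1), throughout $[0,s]$ all coordinates of $q_J,x_J$ are at most $2\rho$, and $q_{j^*},x_{j^*}\ge\rho/2$. Thus (1.1) gives

$$|e_j|\le\tfrac2\alpha\rho^{1-\alpha}|w_j|\quad(j\in J),\qquad|w_{j^*}|\le2\rho^{\alpha-1}|e_{j^*}|.\tag{B.6}$$

Let $r$ be the largest of $s,s/2,s/4,\ldots$ with $r\rho^{\alpha-1}\le R\eta$. We claim that (T2) holds on $[s-r,s]$ with constant $\delta'$. This is clear if $r=s$.

Otherwise $s\rho^{\alpha-1}>R\eta$, so (T2) and (B.6) give $\|e_J(0)\|\le\theta s/2$. Suppose that $u>r$ belongs to the list and that $\|e_J(s-u)\|\le\theta u/2$. Then $u^\alpha\ge u\rho^{\alpha-1}>R\eta$, so $u>h$. The defect on $[s-u,s-u/2]$ thus has integral at most $2\delta_1u$. Moreover, $\rho'=\|q_J(s-u)\|$ lies in $[\rho/2,2\rho]$, so $\eta\le\kappa(u/2)(\rho')^{\alpha-1}$. Lemma 6.5 applies on this interval and gives $\|e_J(s-u/2)\|\le\theta u/4$. By iteration, $\|e_J(s-r)\|\le\theta r/2\le\delta'r$, which proves the claim.

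The claim and (B.6) give $|w_{j^*}(s-r)|\le2R\eta$. On $[s-r,s]$, the function $w_{j^*}$ changes by at most $C(r+h)\rho^{\alpha-1}\le C\eta$, where we used $h\le\rho$. By (F3), $(q,x)$ is a $(J\setminus\{j^*\},C\eta)$-pair on this interval.

It satisfies (T1)–(T3) with constant $\delta'$, because $q_{j^*}\ge s/(2\delta_1)\ge r/\delta'$. The induction hypothesis bounds the remaining coordinates of $w_J(s)$ by $CK'\eta$. $\square$

### B.5. Proof of Lemma 6.7

By (F2), take $r=1$. Consider any sequence of pairs satisfying the hypotheses, with $\theta_1\le1$ and $\kappa_1\to0$. By Lemma 6.3, along a subsequence $q_J$ converges uniformly to a $G$-trajectory $\bar q$, and $x_J$ converges uniformly to a Lipschitz function $\bar x$. Let $\bar e,\bar w$ be the corresponding errors.

On any subinterval, (6.1) and (F1) give

$$\int w_J^T\,de_J\le-\epsilon\int\|w_J\|+o(1).$$

The functions $e_J$ have uniformly bounded variation, so these Stieltjes integrals converge. Hence

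$$\bar w^T\dot{\bar e}\le-\epsilon\|\bar w\|\quad\text{a.e.}\tag{B.7}$$

If also $\theta_1\to0$, Lemma 3.2(b) gives $\bar e\equiv0$. Consequently, for every $\xi\in(0,1)$ there is $\theta_1\in(0,\delta_1]$ such that the hypotheses, with $\kappa_1\le\theta_1$, imply $\|e_J\|\le\xi$ on $[0,1]$.

Put $\sigma=\min\{\frac18,\delta_1\rho_0\}$, where $\rho_0$ is from Lemma 3.2(c). Fix a small $\xi\le\delta_1\sigma/2$ and the corresponding $\theta_1$. Suppose that the lemma fails along a sequence with $\kappa_1\to0$, and take limits as above.

**Case 1: $\|\bar q(t_0)\|>\rho_0$ for some $t_0\in[\frac12,\frac58]$.** By (F4), eventually there is $t\in[t_0+\sigma/2,t_0+\sigma]$ such that (T1) holds on $[t_0,t]$ with constant $\delta_1$. Conditions (T2) and (T3) hold as well, and $\|q_J(t_0)\|\ge\rho_0\ge(t-t_0)/\delta_1$. Lemma 6.6 gives $\|w_J(t)\|\le K_1\eta\to0$. The coordinates in $J$ are bounded, so $\|e_J(t)\|\to0$, a contradiction.

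**Case 2: $\|\bar q\|\le\rho_0$ on $[\frac12,\frac58]$.** By Lemma 3.2(c), $\bar q$ is constant on $[\frac58,1]$. On this interval, the divergence (A.1) of $\bar x$ and $\bar q$ satisfies

$$B\le\bar w^T\bar e\le\min\{\ell\xi^{1+\alpha},C\|\bar w\|^2\},\qquad\dot B=\bar w^T\dot{\bar e}\le-c\sqrt B,$$

by (1.1) and (B.7). The constant $c$ depends only on $\ell,\alpha,\epsilon,\rho_0$. For small enough $\xi$, it follows that $B(1)=0$. Thus $e_J(1)\to0$, again a contradiction. $\square$

### B.6. Proof of Lemma 6.8

Given $\tau_1,I_1,\ldots,\tau_i,I_i$, the arrivals before $\tau_i$ have their original law. If $I_{i+1}=I$, then in some slot $\tau_i-r$ one queue of $I$ receives more than $H(r)$, and every other queue of $I$ receives more than $M^\beta$. By (6.4) and independence, the conditional probability of this is at most

$$C\sum_{j\in I}\sum_{r\ge1}(M+r)^{-1-\gamma_j'}\prod_{k\in I\setminus\{j\}}M^{-1-\gamma_k'}\le CM^{-\sum_{j\in I}\gamma_j'}.$$

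Each critical sequence is therefore an initial segment of $I_1,I_2,\ldots$ with probability at most $CM^{-p'}$. A union bound over the finitely many critical sequences completes the proof. $\square$

### B.7. Proof of Lemma 6.9

The arrivals are independent and stochastically dominated by an integrable random variable. Truncation at a fixed level and Chebyshev's inequality show that their centered block averages tend to zero in $L^1$ as $b\to\infty$, uniformly over blocks. The expected effect of truncation above $M^\beta$ tends to zero uniformly as $M\to\infty$. The means are within $\delta/8$ of $\lambda^*$, so we can fix $b$ such that $\mathbb Ez_k\le\delta/4$ for all large $M$.

The variables $z_1,\ldots,z_n$ are independent and lie in $[0,D]$, where $D=H(nb)+L$. Since $\exp(y)\le1+2y$ on $[0,1]$,

$$\mathbb E\exp\Big(\frac1D\sum_{k\le n}z_k\Big)\le\exp\Big(\frac{n\delta}{2D}\Big).$$

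By Markov's inequality, the $n$th inequality defining $\mathcal E(\tau)$ fails with probability at most

$$\exp\Big(-\frac{\delta(nb+M)}{4bD}\Big)\le\exp\big(-c(nb+M)^{1-\beta}\big).$$

The sum of these bounds over $n\ge1$ decays faster than any power of $M$. $\square$

## Appendix C. Proof of Lemma 7.1

Suppose that the conclusion fails for a sequence of sample paths with $\zeta\to0$ and $T\to\infty$. Measure time from the start of the episode, and divide time and queue lengths by $T$. The initial states tend to zero. The cumulative arrivals to queue $j$ converge, locally uniformly on $[0,1]\setminus\{t_1,\ldots,t_N\}$, to

$$\int_0^t\lambda_j(u)\,du+\sum_{i:\,j_i=j,\ t_i\le t}a_i.$$

Along a subsequence, the cumulative actual service converges uniformly to a Lipschitz function. The queue lengths therefore converge, in the same sense as the arrivals, to a nonnegative right-continuous function $\tilde q$ with the same jumps as $q$.

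Let $t\in(0,1)$ not be a jump time. In a small neighborhood of $t$, eventually every selected service vector maximizes $\nu^Tf(\tilde q(t))$, and service is unused only at queues with $\tilde q_j(t)=0$. Since $\mathcal M$ is closed under setting components to zero, the actual service lies in $\partial\Phi(f(\tilde q(t)))$. Hence $\tilde q$ satisfies (3.1) with rate $\lambda(\cdot)$.

Apply Lemma 3.2(a) successively between the jump times and the changes of rate. It gives $\tilde q=q$ on $[0,1]$. Thus $Q_m(\sigma+T)/T\to q_m(1)$, a contradiction. $\square$
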